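\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\title{Optimal Robust Estimation in the Spherical Single-index Model under High Concentration and High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

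\begin{abstract}
\noindent In the single-index model with a response on $\sph^{d-1}$ and $p$ predictors, Hong, Scealy, Wood and Yang proved asymptotic normality of extrinsic M-estimators at a fixed distribution. They also showed that one such estimator keeps a bounded standardized influence function as the concentration $\kappa$ grows. For a known rotationally symmetric error law, we strengthen both results. We construct an estimator that is asymptotically normal when $n$, $\kappa$ and $d$ grow together, with an explicit bias bound under any vanishing proportion of gross errors. We determine exactly which combinations of variance and bias a regular estimator can achieve. The least standardized gross error sensitivity is $\sqrt{p-1}$, whereas every smooth rotationally symmetric loss has sensitivity at least $\sqrt{(p-1)(d-1)}$. For von Mises--Fisher errors the dimension may grow as $d=o(\kappa\sqrt n)$, and no estimator has the same rate if $d/(\kappa\sqrt n)\to\infty$.
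\end{abstract}

\section{Introduction}

Directions, and compositions after a square-root transformation, are points of the unit sphere $\sph^{d-1}$. A single-index model lets such a response depend on a predictor $X\in\R^p$ through one linear combination and an unknown curve. Bhattacharjee and M\"uller (2023) fit this model intrinsically. Hong, Scealy, Wood and Yang (2025), hereafter HSWY, fit it extrinsically, by M-estimation in $\R^d$.

Since the sphere is compact, the effect of an outlier should be measured against the dispersion of the estimator (Ko and Guttorp, 1988). HSWY prove asymptotic normality at a fixed distribution (their Theorem 3.1). They then show that the standardized gross error sensitivity (SGES) of the exponential squared loss (ESL) stays bounded as $\kappa\to\infty$ (their Theorem 4.3). The latter result concerns the population influence function. It does not describe a contaminated sample whose concentration increases with its size. The bound also grows with $d$, and its optimality is not examined.

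Related work treats these issues separately. Paindaveine and Verdebout (2020) let $n$ and $\kappa$ diverge together in the location problem. Efficient index estimation without outliers is studied by Delecroix et al.\ (2003), Ma and Zhu (2013) and Xu et al.\ (2026). Das et al.\ (2026) obtain error $O(\sigma\sqrt\eps)$ at noise level $\sigma$ by a fast algorithm, for a scalar response, a known link and an adaptive adversary who alters a fraction $\eps$ of the data. Kurnaz (2026) proposes robust weights for metric-space responses. Minimizing variance subject to bounded influence is Hampel's problem; see Krasker and Welsch (1982), Hampel et al.\ (1986), Rieder (1994) and, for semiparametric influence functions, Shen (1995). We take our notion of optimality from that literature.

This article makes three contributions. First, we construct an estimator with an expansion valid jointly in $n$, $\kappa$, $d$ and the contamination, even if the outliers overwhelm the data on part of the index range. Second, we prove that its variance and bias are optimal among regular estimators, including the constants. The resulting SGES can be smaller than that of the ESL by a factor $\sqrt{d-1}$, because our score acts only along the tangent of the curve. Third, we locate the dimension at which the parametric rate is lost.

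Section 2 describes the model and the estimator, and Section 3 gives the asymptotic results. Section 4 treats robustness and Section 5 the choice of criterion. Section 6 concludes. Assumptions are listed in the Appendix, and all proofs are in the Supplementary Material that follows it.

\section{Model and Estimation Methods}

\subsection{The model}

Let $q=p-1\ge1$. As in HSWY, put $\beta(\theta)=(\sqrt{1-\|\theta\|^2},\theta^T)^T$ for $\theta\in\R^q$, $\|\theta\|<1$, and let $J(\theta)$ be its Jacobian. The predictor $X$ has an unknown density $f$ on the unit ball $\B$. Write $U=\beta(\theta_0)^TX$ and $\dot X=J(\theta_0)^TX$. Given $X$, the response has density $p_U$, where
\[
p_u(y)=g\{y^T\mu(u)\},\qquad y\in\sph^{d-1}.
\]
The unknown curve $\mu:[-1,1]\to\sph^{d-1}$ has speed $v_n=\|\mu'\|$ and unit tangent $t=\mu'/v_n$. The angular function $g$ is known. The von Mises--Fisher (vMF) law has $g(z)\propto e^{\kappa z}$. All of $d\ge3$, $g$ and $\mu$ may change with $n$. With $P$ the law of $(X,Y)$, we observe $n$ independent draws from
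\[
(1-\eps)P+\eps H,
\]
where $\eps=\eps_n$ and $H=H_n$ is an arbitrary law on $\B\times\sph^{d-1}$.

Put $T=Y^T\mu(U)$ and $\xi=Y^Tt(U)$, and define, under $P$,
\[
A=\E T,\qquad \tau^2=\E\xi^2,\qquad \sigma^{-2}=\E\{(g'/g)(T)\,\xi\}^2,\qquad \Delta=\frac{\tau^2}{\sigma^2A^2}-1 .
\]
Thus $A$ is the mean resultant length and $\sigma^{-2}$ is the Fisher information for location. The standardized tangential score is
\[
S(u,y)=\sigma\,(g'/g)\{y^T\mu(u)\}\,y^Tt(u),\qquad S=S(U,Y).
\]
It is independent of $X$, and its law $F_n$ is symmetric with variance one. Under the assumptions in the Appendix, $v_n\to v$ and $F_n\Rightarrow F$.

In the limit, let $(X,S)$ have law $\mathsf P=f\otimes F$. Call a bounded function $\phi(x,s)\in\R^q$ \emph{admissible} if it is odd in $s$ and, under $\mathsf P$,
\begin{equation}\label{adm}
\E[\phi(X,S)\mid U,S]=0,\qquad \E[\phi(X,S)\,S\,v(U)\dot X^T]=I_q .
\end{equation}
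The centring is that of influence functions for the model in which $Y$ and $X$ are independent given $U$ (Ma and Zhu, 2012). For positive definite $\Sigma$ let $\cE(\Sigma)=\{z:z^T\Sigma^{-1}z\le1\}$, and set
\[
\cP=\{(\mathsf P\phi\phi^T,\Sigma):\ \phi\text{ is admissible and takes values in }\cE(\Sigma)\}.
\]
The first matrix will be a covariance, and the second will bound a bias. The set $\cP$ depends on the dimension and the concentration only through $F$.

A \emph{criterion} is a continuous function $\Lambda(V,\Sigma)\ge0$ of two positive definite matrices such that $\tr\Sigma$ is bounded on each sublevel set. An example is $\tr V+r^2\lambda_{\max}(\Sigma)$ with $r>0$, which is the variance plus the squared bias bound at $\eps=r/\sqrt n$.

\subsection{Implementation}

Fix a criterion $\Lambda$. With $L$, $\alpha$ and $\bar\eps_n$ as in the Appendix, let
\[
\varpi=\max\{\bar\eps_n,\ (nA^2)^{-1},\ \sigma^{-1/\alpha}/n,\ \Delta\},
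\]
omitting $\Delta$ under (A3)(b). Then $n^{-1/4}\le\varpi\to0$. Put
\[
\eta=1/\log(1/\varpi),\qquad R=\varpi^{-1/16},\qquad N=\lfloor\varpi^{-1/(32p)}\rfloor^p,\qquad K=\lceil n^{1/4}\rceil .
\]
Split the sample into two blocks of size $n_0=\lfloor\eta n\rfloor$, blocks of sizes $m_\ell=\lfloor\sqrt\eta\,n/\ell^2\rfloor$ for $1\le\ell\le\lceil\log n\rceil$, and a final block holding the remaining $n(1-o(1))$ observations. Write $\hat\E$ for the average over the block in use, and $[z]_c$ for $z$ clipped to $[-c,c]$. Minimizers and near-minimizers are chosen measurably.

\medskip\noindent\emph{Step 1: dimension reduction.} Divide $[-1,1]^p$ into $N$ congruent cubes $Q_j$. From the first block, form the histogram density estimate $\hat f$ on these cubes, restricted to $\B$. Let $\hat c_j$ minimize over $c\in\R^d$
\begin{equation}\label{cube}
\sup_{\|b\|=1}\big|b^Tc-\hat\E\{1_{Q_j}(X)[b^TY/A]_R\}\big| .
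\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the $\hat c_j$. Clipping one-dimensional projections is a device from robust mean estimation (Lugosi and Mendelson, 2021).

\medskip\noindent\emph{Step 2: pilot fit.} Consider the $C^\alpha$ curves $\nu:[-1,1]\to\operatorname{range}\Pi$ with $\|\nu^{(j)}\|\le L$ for $0\le j\le\alpha$. Take smallest $\sigma R^{-2}$-nets within this class, in the supremum norm, and within $\{\theta:\beta_1(\theta)\ge1/L\}$. On the second block, let $(\bar\theta,\hat\nu)$ minimize over the nets
\[
\hat\E\min\{\|\Pi Y/A-\nu(\beta(\theta)^TX)\|^2/\sigma^2,\ R^2\}.
\]
Put $\bar\beta=\beta(\bar\theta)$ and $\hat v=\|\hat\nu'\|$. Let $a(u)$ be the unit vector along the component of $\hat\nu'(u)$ orthogonal to $\hat\nu(u)$, or zero if that component vanishes. Estimate the score by
\[
\hat S(u,y)=\begin{cases}a(u)^Ty/\tau&\text{under (A3)(a)},\\
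\sigma\,(g'/g)([y^T\hat\nu(u)]_1)\,a(u)^Ty&\text{under (A3)(b)}.\end{cases}
\]

\medskip\noindent\emph{Step 3: choice of influence function.} Define
\[
\hat V(\phi)=\iint\phi\phi^T\hat f\,dx\,dF_n,\qquad
\hat D(\phi)=\iint\phi(x,s)\,s\,\hat v(\bar\beta^Tx)\,x^TJ(\bar\theta)\hat f(x)\,dx\,dF_n(s).
\]
Call $(\phi,\Sigma)$ \emph{feasible} if $\phi:\R^p\times\R\to\cE(\Sigma)$ is $\eta^{-3}$-Lipschitz and odd in $s$, $\hat D(\phi)=I_q$, and
\begin{equation}\label{feas}
\sup_{u,s}\Big\|\int_{\bar\beta^Tx=u}\phi(x,s)\hat f(x)\,dx\Big\|\le\eta^2 .
\end{equation}
Choose a feasible $(\hat\phi,\hat\Sigma)$ that minimizes $\Lambda(\hat V(\phi),\Sigma)$ to within $\eta$, and put $\hat V=\hat V(\hat\phi)$. If nothing is feasible, return $\bar\theta$. Let $\cT=\{u:\int_{\bar\beta^Tx=u}\hat f\,dx\ge\eta\}$.

\medskip\noindent\emph{Step 4: grouped updates.} Given a current value $\tilde\theta$ and a new block of size $m$, put $\tilde U_i=\beta(\tilde\theta)^TX_i$ and $\hat S_i=\hat S(\tilde U_i,Y_i)$. Sort the observations with $\tilde U_i\in\cT$ by $\tilde U_i$, breaking ties by $i$. Cut them into consecutive groups of size $K$, discarding any remainder. For a group $G$ let
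\[
\bar\phi_G(x)=K^{-1}\sum_{j\in G}\hat\phi(x,\hat S_j),
\]
and \emph{accept} $G$ if $\sup_{x\in\B}\|\bar\phi_G(x)\|\le\eta$. The update is $\tilde\theta+\sigma\Gamma(\tilde\theta)$, where
\begin{equation}\label{update}
\Gamma(\tilde\theta)=\frac1m\sum_{G\text{ accepted}}\ \sum_{i\in G}\{\hat\phi(X_i,\hat S_i)-\bar\phi_G(X_i)\}.
\end{equation}
Start at $\bar\theta$ and update with the blocks $\ell=\lceil\log n\rceil,\dots,1$ in turn. After each of these updates, project onto the ball of radius $\sigma\eta^6$ about $\bar\theta$. One more update with the final block, without projection, gives $\hat\theta$.

\begin{remark}
Step 4 combines one-step estimation with differencing between neighbours (Yatchew, 1997). Centring within groups removes the bias due to the fitted curve, which therefore needs accuracy only slightly better than $\sigma$. The acceptance rule prevents outliers from gaining extra influence through that centring.
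\end{remark}

\section{Asymptotic Results}

\begin{theorem}\label{main}
Assume (A1)--(A4), and let $\Lambda$ be a criterion. For every sequence of contaminating laws $H_n$,
\begin{equation}\label{expansion}
\frac{\hat\theta-\theta_0}{\sigma}=n^{-1/2}\hat V^{1/2}Z_n+\eps_nb_n+o_P(n^{-1/2}+\eps_n),
\end{equation}
where $Z_n\Rightarrow N(0,I_q)$ and $b_n\in\cE(\hat\Sigma)$. With probability tending to one, the eigenvalues of $\hat V$ and $\hat\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Moreover,
\[
\Lambda(\hat V,\hat\Sigma)\le\inf_{\cP}\Lambda+o_P(1).
\]
\end{theorem}

The expansion for $\beta(\hat\theta)$ follows on multiplying by $J(\theta_0)$. No relation between $\eps_n$ and $\sigma$ is required. For vMF errors the conditions become explicit.

\begin{corollary}\label{vmf}
For vMF errors, $\Delta=0$, $\sigma^{-2}=\kappa A$ and $A\asymp\kappa/(\kappa+d)$. Assume (A1), (A2), $\eps_n\le\bar\eps_n\to0$, and
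\[
L^{-2}\le\frac{\kappa^2}{\kappa+d}=o(n^{2\alpha}),\qquad d=o(\kappa\sqrt n).
\]
If $(d,\kappa)$ converges, or if $\kappa+d\to\infty$, then Theorem \ref{main} applies. In the second case $F=N(0,1)$.
\end{corollary}

For fixed $d$ and a twice differentiable curve, this permits $\kappa=o(n^4)$. If $\kappa\asymp d$, the dimension may far exceed $n$. The order of the restriction on $d$ cannot be improved.

\begin{theorem}\label{dim}
Assume (A1), $\eps_n=0$, and vMF errors with $\kappa A$ bounded away from zero and $d/(\kappa\sqrt n)\to\infty$. For every estimator $\check\theta$ and every $c\in\R^q$,
\[
\liminf_{n\to\infty}\ \sup_{\theta,\mu}\ \Pr{}_{\theta,\mu}\{\sqrt n\,\|\check\theta-\theta\|/\sigma\ge\|c\|/2\}\ge1/2 .
\]
The supremum is over $\theta\in\{\theta_0,\theta_0+\sigma c/\sqrt n\}$ and unit-speed great circles $\mu$.
\end{theorem}

\section{Robustness under High Concentration}

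We now show that $\cP$ also limits what other estimators can do. For bounded Lipschitz $h(x,s)$ with $\mathsf Ph=0$, let $P^h$ have density $1+n^{-1/2}\{h(X,S)-Ph\}$ with respect to $P$. If $h$ depends only on $(U,S)$, then $P^h$ is still a single-index law with index $\theta_0$.

For an estimator $\check\theta$, put $W_n=\sqrt n(\check\theta-\theta_0)/\sigma$. We call $\check\theta$ \emph{regular with profile} $(V,\Sigma)$ if the following hold.
\begin{enumerate}[label=(\roman*)]
\item Under $P$, $W_n$ has a limit law with mean zero and covariance $V$.
\item $W_n$ has the same limit under $P^h$ whenever $h$ depends only on $(U,S)$. So does $W_n-c$ when the index is $\theta_0+\sigma c/\sqrt n$.
\item Under contamination with $\sqrt n\,\eps_n\to r<\infty$, every limit law of $W_n$ has its mean in $r\,\cE(\Sigma)$.
\end{enumerate}
Neither asymptotic linearity nor normality is assumed.

\begin{theorem}\label{frontier}
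Assume (A1)--(A4). If an estimator is regular with profile $(V,\Sigma)$, then $(V',\Sigma)\in\cP$ for some $V'\preceq V$. Conversely, for each $(V,\Sigma)\in\cP$ there is a criterion for which $\hat\theta$ is regular with profile $(V,\Sigma)$.
\end{theorem}

Consequently, if $\Lambda$ is nondecreasing in $V$, no regular estimator improves on the value reached in Theorem \ref{main}.

The SGES of an influence function $\phi$ with covariance $V$ is $\sup(\phi^TV^{-1}\phi)^{1/2}$. To compare with HSWY, define
\[
\cI=\E\{v(U)^2\Cov(\dot X\mid U)\},\qquad
\gamma_X=\operatorname*{ess\,sup}\ v(U)\,\|\cI^{-1/2}(\dot X-\E[\dot X\mid U])\| .
\]
The variable in the last supremum has mean square $q$, so $\gamma_X\ge\sqrt q$.

\begin{proposition}\label{sges}
\begin{enumerate}[label=(\roman*)]
\item Every admissible $\phi$ has covariance $V\succeq\cI^{-1}$ and SGES at least $\sqrt{p-1}$. Some admissible $\phi$ has SGES exactly $\sqrt{p-1}$.
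\item Fix $d$, $g$ and $\mu$, with $v=\|\mu'\|$. Consider the M-estimator of HSWY, under their assumptions, with a $C^2$ loss that depends only on the norm of the residual. Its SGES is at least
\[
\gamma_X\sqrt{d-1}\ \ge\ \sqrt{(p-1)(d-1)} .
\]
Its efficiency relative to least squares is at most $1+\Delta$.
\end{enumerate}
\end{proposition}

The two lower bounds in (i) are classical. Part (ii) covers the ESL at every concentration and every value of its tuning parameter.

\section{Optimal Choice of the Criterion}

HSWY suggest minimizing a weighted sum of inefficiency and sensitivity over the ESL tuning parameter. We can minimize such a sum over all admissible functions. For $w>0$ let
\[
\Lambda_w(V,\Sigma)=\tr V+w\,\lambda_{\max}(V^{-1}\Sigma).
\]
This is a criterion, since $\tr\Sigma\le\lambda_{\max}(V^{-1}\Sigma)\tr V$. Put $\hat\gamma^2=\lambda_{\max}(\hat V^{-1}\hat\Sigma)$. The standardized bias in \eqref{expansion} satisfies $\|\hat V^{-1/2}b_n\|\le\hat\gamma$.

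\begin{corollary}\label{tuning}
Assume (A1)--(A4) and take $\Lambda=\Lambda_w$. Then
\[
\hat\gamma^2\le p-1+C_0/w+o_P(1),\qquad \tr\hat V\le\tr\cI^{-1}+r(w)+o_P(1),
\]
where $r(w)\to0$ as $w\to0$. Both $C_0$ and $r(\cdot)$ depend only on $(f,\theta_0,v,F)$.
\end{corollary}

An explicit intermediate choice is the admissible function
\begin{equation}\label{huber}
\phi_c=\frac{[S]_c}{\E(S[S]_c)}\,v(U)\,\cI^{-1}(\dot X-\E[\dot X\mid U]).
\end{equation}
For normal $F$ and $c=1.345$, it has efficiency $0.95$ and SGES $1.60\,\gamma_X$ in every dimension. For $d\ge4$ no ESL estimator has so small an SGES, whatever its efficiency.

\begin{remark}
HSWY infer from their Theorem 5.1 that the ESL can be more efficient than least squares in moderate dimensions. Proposition \ref{sges}(ii) excludes this for vMF errors. For a normal tangent error $z\in\R^{d-1}$, the identity $\E(z_1^2e^{-\|z\|^2/c})=(1+2/c)^{-(d+1)/2}$ gives the ESL efficiency $\{1-4/(c+2)^2\}^{(d+1)/2}$, where $c$ is their $c_\delta$. This coincides with their formula when $d=3$ and differs from it for $d>3$.
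\end{remark}

\section{Conclusion}

The optimal balance between variance and contamination bias in the spherical single-index model is governed by one scalar score. It remains attainable as concentration and dimension grow, up to the threshold $nA^2\asymp1$.

The scope of these results differs from that of HSWY. Their fixed-distribution limit theorem allows unknown, asymmetric errors, while we use a known rotationally symmetric law. Our estimator searches over large function classes, and we make no claim about its computational cost or small-sample behaviour. Estimating $g$ and finding a fast implementation are natural next steps.

\section*{Appendix}

The constant $L\ge1$, the integer $\alpha\ge2$ and the sequence $\bar\eps_n$ are known. Without loss of generality $\bar\eps_n\ge n^{-1/4}$.
\begin{enumerate}[label=(A\arabic*)]
\item $p$, $f$ and $\theta_0$ are fixed, $\beta_1(\theta_0)>1/L$, and $f$ is Lipschitz on $\R^p$ and vanishes outside $\B$.
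\item $\mu$ is $C^\alpha$, $\|\mu^{(j)}\|\le L$ for $j\le\alpha$, $v_n\ge1/L$, and $v_n\to v$ uniformly.
\item $g$ is positive and $C^1$ on $[-1,1]$, $A>0$, and $F_n\Rightarrow F$ with $F(\{0\})=0$. In addition, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\Delta\to0$, $\tau\le LA$, $\Var T\le L\tau^2$ and $\E\xi^4\le3L\tau^4$;
\item $d$ and $g$ are fixed, and $g$ is $C^2$.
\end{enumerate}
\item $nA^2\to\infty$, $\sigma n^\alpha\to\infty$ and $\eps_n\le\bar\eps_n\to0$.
\end{enumerate}
The convergence of $v_n$ and $F_n$ always holds along subsequences. Condition (A3)(a) is our high-concentration assumption. Besides the vMF family, it covers, for suitable $L$, any family with fixed $d$ and $\tau\to0$ for which $(Y-\mu(U))/\tau$ converges to a normal law on the tangent space together with its fourth moments and Fisher information.

\section*{Supplementary Material}
\setcounter{section}{0}
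\renewcommand{\thesection}{S\arabic{section}}

Constants $C,c>0$ may depend on $p,L,\alpha,f,\theta_0,v,F,\Lambda$, and on $(d,g)$ under (A3)(b). They do not depend on $n$ or $H_n$, and $n$ is taken large. We repeatedly use one elementary fact. If $G$ is Lipschitz and vanishes outside $\B$, then the slice integral $\int_{b^Tx=u}G\,dx$ is Lipschitz in the unit vector $b$ and in $u$, with constant $C\operatorname{Lip}(G)$. This follows by rotating and translating the hyperplane. In particular, it applies to the density $f_U$ of $U$.

\section{The error distribution}

Differentiating $\int y\,p_u(y)\,dy=A\mu(u)$ gives $\E(S\xi)=\sigma A$. Hence
\begin{equation}\label{lin}
\E(S-\xi/\tau)^2=2-2(1+\Delta)^{-1/2}\le\Delta .
\end{equation}
In both cases of (A3), $S^2$ is therefore uniformly integrable, $F$ has variance one, and $\sigma\asymp\tau/A\le C$. For $Y\sim p_u$ and $b\in\R^d$, rotational symmetry gives
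\begin{equation}\label{mom}
\Cov Y\preceq C\tau^2I_d,\qquad \E(b^TY)^2\le\tau^2\|b\|^2+CA^2\{b^T\mu(u)\}^2\le CA^2\|b\|^2 .
\end{equation}

\begin{lemma}\label{dqm}
If $|z|\le1$ and $u,u+\sigma z\in[-1,1]$, then $\|\sqrt{p_{u+\sigma z}}-\sqrt{p_u}\|_2\le C|z|$ and
\[
\big\|\sqrt{p_{u+\sigma z}}-\sqrt{p_u}-\tfrac12zv_n(u)S(u,\cdot)\sqrt{p_u}\big\|_2\le C|z|(|z|+\varpi)^{1/2}.
\]
The last bound also holds for $\|p_{u+\sigma z}-p_u-zv_n(u)S(u,\cdot)p_u\|_1$.
\end{lemma}

\begin{proof}
We have $2\sigma\,\partial_w\sqrt{p_w}=v_n(w)S(w,\cdot)\sqrt{p_w}$, which gives the first bound. For the second, it suffices to show that this derivative varies by at most $C(|z|+\varpi)^{1/2}$ in $L^2$ over $|w-u|\le\sigma|z|$. Under (b) it is Lipschitz in $w$.

Under (a), \eqref{lin} lets us replace $v_n(w)S(w,y)$ by $k_w(y)=\mu'(w)^Ty/\tau$ at a cost of $L\Delta^{1/2}$. By \eqref{mom}, $\|(k_w-k_u)\sqrt{p_w}\|_2\le C|z|$. Split the sphere at $|k_u|=\rho$. The first bound and the fourth moment condition give
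\[
\|k_u(\sqrt{p_w}-\sqrt{p_u})\|_2\le C(\rho|z|+\rho^{-1}+|z|).
\]
Take $\rho=|z|^{-1/2}$. The $L^1$ bound follows from $p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p(\sqrt{p'}-\sqrt p)$.
\end{proof}

\section{The preliminary estimators}

For a given $\tilde\theta$, write $\tilde U=\beta(\tilde\theta)^TX$, $\hat S=\hat S(\tilde U,Y)$ and $S^0=S(\tilde U,Y)$. Let $P^0$, with expectation $\E^0$, be the law under which $X\sim f$ and $Y\mid X\sim p_{\tilde U}$. Expectations of fitted functions refer to a new uncontaminated observation.

\begin{lemma}\label{pilot}
With probability tending to one, $\|\hat f-f\|_\infty\le\eta^6$, $\|\bar\theta-\theta_0\|\le\sigma\eta^6$, and, for all $\|\tilde\theta-\theta_0\|\le2\sigma\eta^6$,
\[
\E|\hat v(\tilde U)-v_n(\tilde U)|+\E\min(|\hat S-S|,1)+\E^0\min(|\hat S-S^0|,1)\le C\eta^6 .
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is $O_P(\varpi^c)$ for some $c>0$. It is then smaller than any fixed power of $\eta$ with probability tending to one. The histogram error is $O_P\{N(\eps+n_0^{-1/2})+N^{-1/p}\}$, which is negligible.

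\emph{The subspace.} Let $c_j=\E\{1_{Q_j}(X)\mu(U)\}$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). Since $\|Y\|=1$, the centred empirical process in \eqref{cube} has expected supremum at most $C/(A\sqrt{n_0})$. Contamination changes its centring by at most $2R\eps$, and clipping by at most $C/R$, by \eqref{mom}. Also, $\|\hat c_j-c_j\|$ is at most twice the value of \eqref{cube} at $c_j$. As $\mu(U)$ varies by at most $CN^{-1/p}$ on a cube,
\[
\E\|(I-\Pi)\mu(U)\|\le\sum_j\|\hat c_j-c_j\|+CN^{-1/p}
=O_P\Big\{N\Big(\frac1{A\sqrt{n_0}}+R\eps+\frac1R\Big)+N^{-1/p}\Big\}.
\]
This is negligible.

\emph{Derivatives.} Let $e$ be a curve with $e,e',e''$ bounded by $C$, and suppose $\E\|e(U)\|\le r$. Taylor's formula gives
\[
h\|e'(u)\|\le C\Big(h^{-1}\int_{u-h}^{u+h}\|e\|+h^2\Big).
\]
If $f_U(u)\ge r^{1/4}$ and $h=cr^{1/4}$, then $f_U\ge r^{1/4}/2$ on this interval. Since $P\{f_U(U)<r^{1/4}\}\le2r^{1/4}$, we obtain
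\begin{equation}\label{inverse}
\|e'\|\le Cr^{1/4}\text{ on }\{f_U\ge r^{1/4}\},\qquad \E\|e'(U)\|\le Cr^{1/4}.
\end{equation}

\emph{The fit.} Let $\zeta=\Pi(Y/A-\mu(U))/\sigma$ and $\rho(z)=\min(\|z\|^2,R^2)$. Given $X$, $\zeta$ has mean zero and $\E\|\zeta\|^2\le CN=o(R^2)$. For a fixed vector $z$ with $\|z\|\le R/2$, expand the square on $\{\|\zeta\|\le R/2\}$, and use the $2R$-Lipschitz property of $\rho$ elsewhere. This gives
\[
\E\{\rho(\zeta-z)-\rho(\zeta)\mid X\}\ge\|z\|^2/2-CN\|z\|/R .
\]
For $\|z\|>R/2$, restricting to $\{\|\zeta\|\le R/4\}$ gives the lower bound $R^2/32-CN$. In either case the excess loss is at least $\min(\|z\|^2,1)/4-CN^2/R^2$.

A bounded $C^\alpha$ ball of real functions on an interval has uniform entropy $O(h^{-1/\alpha})$ at radius $h$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Applied to at most $N$ coordinates, this bounds the log-cardinality of our nets by $CN^2R\sigma^{-1/\alpha}$. By Hoeffding's inequality, the empirical loss is uniformly within
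\[
O_P\{NR^{5/2}(\varpi/\eta)^{1/2}+R^2\eps\}
\]
of its uncontaminated mean. The net point nearest $(\theta_0,\Pi\mu)$ has excess loss at most $C/R$. Therefore $\E\min(\|G(X)\|^2,1)$ is negligible, where
\[
G(x)=\{\hat\nu(\bar\beta^Tx)-\Pi\mu(\beta(\theta_0)^Tx)\}/\sigma .
\]

\emph{The index.} Choose a ball of small fixed radius $3r_0$ on which $f\ge c$. Apply \eqref{inverse} to $(I-\Pi)\mu$. With probability tending to one, $\|\Pi\mu'\|\ge1/(2L)$ at all indices of the concentric ball of radius $2r_0$. Let $\vartheta$ be the angle between $\bar\beta$ and $\beta(\theta_0)$. Take a unit vector $b\perp\bar\beta$ with $b^T\beta(\theta_0)=\sin\vartheta$. For $x$ in the concentric ball of radius $r_0$, Taylor's formula gives
\[
\|G(x+r_0b)-G(x)\|\ge r_0\sin\vartheta/(4L\sigma).
\]
Integrating over this ball shows that $\sin\vartheta/\sigma$ is negligible. Both directions have first coordinate at least $1/L$, so $\|\bar\theta-\theta_0\|/\sigma$ is negligible too.

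\emph{The score.} Define the bounded function
\[
e_*=\min(\|\hat\nu-\Pi\mu\|/\sigma,1)+\|\hat\nu-\mu\|+\|\hat\nu'-\mu'\| .
\]
The preceding bounds, with \eqref{inverse} applied to $\hat\nu-\mu$, show that $\E e_*(U)$ is negligible. The densities of $U$ and $\tilde U$ differ by at most $C\eta^6$, so $\E e_*(\tilde U)\le C\eta^6$. Since $\mu\perp\mu'$ and $v_n\ge1/L$, we have $\|a-t\|+|\hat v-v_n|\le Ce_*$. Since $a$ is in the range of $\Pi$ and is orthogonal to $\hat\nu$, we also have $|a^T\mu|\le\|\hat\nu-\Pi\mu\|$. For $Y\sim p_u$ it follows that
\[
\E\min\{|\hat S(u',Y)-S(u,Y)|,1\}\le C\{e_*(u')+|u-u'|/\sigma+\varpi^{1/2}\}.
\]
Under (a), this uses \eqref{lin} and \eqref{mom} with $b=a(u')-t(u)$. Under (b), it uses the Lipschitz continuity of $g'/g$. Take $(u,u')=(U,\tilde U)$ and $(\tilde U,\tilde U)$ to finish.
\end{proof}

\begin{lemma}\label{select}
With probability tending to one, Step 3 has a feasible pair and the eigenvalues of $\hat V,\hat\Sigma$ lie in $[c,C]$. Also $\Lambda(\hat V,\hat\Sigma)\le\inf_\cP\Lambda+o_P(1)$.
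\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{pilot}. The set $\cP$ is nonempty, by \eqref{huber}. Take $(V,\Sigma)\in\cP$ and a corresponding $\phi$. With $h_j(s)=(1-|ks-j|)_+$ and $0/0=0$, define
\[
\phi^{(k)}(x,s)=\sum_{j\in\mathbb Z}h_j(s)\frac{\int\phi(x,s')h_j(s')\,dF(s')}{\int h_j\,dF}.
\]
This function is odd and Lipschitz in $s$, takes values in $\cE(\Sigma)$, and satisfies $\E[\phi^{(k)}(X,s)\mid U]=0$ for every $s$. The averaging operator is a contraction on $L^2(F)$ and converges to the identity on bounded Lipschitz functions. Thus $\phi^{(k)}\to\phi$ in $L^2(\mathsf P)$. Its covariance $V_k$ tends to $V$, and the matrix $D_k=\E[\phi^{(k)}Sv(U)\dot X^T]$ tends to $I_q$.

Fix a large $k$. Convolve $\phi^{(k)}$ in $x$ with a smooth probability density supported on a ball of radius $\eta^{5/2}$, obtained by scaling a fixed one. The result $\phi_n$ takes values in $\cE(\Sigma)$ and is $C\eta^{-5/2}$-Lipschitz. Move the convolution onto $f$. As $f$ is Lipschitz, the slice integrals of $\phi_n(\cdot,s)f$ in direction $\beta(\theta_0)$ are $O(\eta^{5/2})$ uniformly. Passing to $\bar\beta$ and $\hat f$ adds $O(\eta^3)$.

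Further, $\phi_n(\cdot,s)\to\phi^{(k)}(\cdot,s)$ in $L^1(\B)$, uniformly for bounded $s$. Lemma \ref{pilot}, $F_n\Rightarrow F$ and uniform integrability give $\hat V(\phi_n)\to V_k$ and $\hat D(\phi_n)\to D_k$. Writing $\hat D=\hat D(\phi_n)$, the pair $(\hat D^{-1}\phi_n,\hat D^{-1}\Sigma\hat D^{-T})$ is therefore eventually feasible. Its criterion value tends to $\Lambda(D_k^{-1}V_kD_k^{-T},D_k^{-1}\Sigma D_k^{-T})$. Letting $k\to\infty$ proves the bound on $\Lambda$.

That bound controls $\tr\hat\Sigma$. Finally, $\hat V\preceq\hat\Sigma$, while $\hat D(\hat\phi)=I_q$ and the Cauchy--Schwarz inequality give $\hat V\succeq cI_q$.
\end{proof}

\section{Proof of Theorem \ref{main}}

Condition on the first two blocks, within the events of Lemmas \ref{pilot} and \ref{select}. Write $\phi=\hat\phi$, so that $\|\phi\|\le C$. Generate the contamination with independent labels, and call an observation \emph{clean} if it was drawn from $P$.

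\begin{lemma}\label{step}
Let $\tilde\theta$ be fixed, with $\delta=(\theta_0-\tilde\theta)/\sigma$ and $\|\delta\|\le2\eta^6$. Let a new block of size $m\ge n^{3/4}$ contain $M$ outliers. Then
\[
\Gamma(\tilde\theta)=\delta+\frac1m\sum_{i\ \mathrm{clean}}\phi(X_i,S_i)+\frac Mm\,b+\rho,
\]
where $b\in\cE(\hat\Sigma)$ and $\E\|\rho\|\le C\sqrt\eta\,(\|\delta\|+m^{-1/2}+\eps)$.
\end{lemma}

\begin{proof}
Put $\chi(u,s)=\E[\phi(X,s)\mid\tilde U=u]$. The density of $\tilde U$ is at least $\eta/2$ on $\cT$ and at most $2\eta$ elsewhere. By \eqref{feas} and the Lipschitz property of slice integrals, for $u,u'\in\cT$ and all $s$,
\begin{equation}\label{chi}
\|\chi(u,s)\|\le C\eta,\quad \|\chi(u,s)-\chi(u',s)\|\le C\eta^{-4}|u-u'|,\quad P(\tilde U\notin\cT)\le4\eta .
\end{equation}
Let $\omega_i$ indicate that $i$ belongs to an accepted group $G(i)$.

\emph{Few clean observations are discarded.} We claim that
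\begin{equation}\label{lost}
\E\sum_{i\ \mathrm{clean}}(1-\omega_i)\le Cm\eta .
\end{equation}
Trimming and the incomplete group account for at most $4m\eta+K$. A rejected group satisfies at least one of
\[
\sup_{x\in\B}\Big\|K^{-1}\sum_{j\in G,\ \mathrm{clean}}\phi(x,S_j)\Big\|>\eta/2,\qquad K^{-1}\sum_{j\in G}e_j>\eta/2 .
\]
Here $e_j=\sup_x\|\phi(x,\hat S_j)-\phi(x,S_j)\|$ for clean $j$, and $e_j=\sup\|\phi\|$ otherwise. Given the labels and predictors, the groups are fixed and the clean $S_j$ are independent and symmetric. Chebyshev's inequality on an $\eta^4/4$-net of $\B$ bounds the probability of the first event by $C\eta^{-4p-2}/K\le\eta$. Groups satisfying the second contain at most $(2/\eta)\sum_je_j$ observations. By Lemma \ref{pilot}, this has mean at most $Cm(\eta^3+\eps)/\eta$. This proves \eqref{lost}.

\emph{Decomposition.} Define functions on $\B$ by
\[
\zeta_i(x)=\omega_i\{\phi(x,\hat S_i)-\bar\phi_{G(i)}(x)\},\qquad k_i(x)=\zeta_i(x)-\phi(x,\hat S_i).
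\]
Then $m\Gamma=\sum_i\zeta_i(X_i)$. The acceptance rule gives $\|k_i\|_\infty\le\eta+C(1-\omega_i)$, so
\begin{equation}\label{ksmall}
\E\sum_{i\ \mathrm{clean}}\|k_i\|_\infty^2\le Cm\eta .
\end{equation}
Since $\cE(\hat\Sigma)$ is convex and contains zero, the outliers contribute $Mb$ to $m\Gamma$, for some $b\in\cE(\hat\Sigma)$, plus a term of norm at most $\eta M$.

Let $\mathcal G$ be generated by the labels and all pairs $(\tilde U_i,Y_i)$. The functions $\zeta_i$ and $k_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the clean $X_i$ are independent, with laws $\pi_i=\mathcal L(X\mid\tilde U=\tilde U_i,Y=Y_i)$. Let $\pi_i^0=\mathcal L(X\mid\tilde U=\tilde U_i)$ and $\Phi_i=\phi(X_i,\hat S_i)-\chi(\tilde U_i,\hat S_i)$. For clean $i$ we have the identity
\begin{equation}\label{decomp}
\zeta_i(X_i)=\Phi_i+\pi_i^0\zeta_i+\{k_i(X_i)-\pi_ik_i\}+(\pi_i-\pi_i^0)k_i .
\end{equation}
We sum each of the four terms over the clean observations.

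\emph{First term.} Under $P^0$, $X$ and $Y$ are independent given $\tilde U$, so $\E^0\Phi=0$ exactly. Apply Lemma \ref{dqm} with $u=\tilde U$ and $z=(U-\tilde U)/\sigma=\delta^T\dot X+O(\|\delta\|^2)$. It gives
\[
\E\Phi=\E^0[\Phi\,S^0v_n(\tilde U)\dot X^T]\,\delta+O(\eta^3\|\delta\|).
\]
Under $P^0$, $S^0\sim F_n$ is independent of $X$. By \eqref{chi}, the part of this matrix involving $\chi$ is $O(\eta)$. Replacing $\hat S$ by $S^0$ inside $\phi$ costs $O(\eta^{3/2})$, by Lemma \ref{pilot} and the Cauchy--Schwarz inequality. The remaining matrix is $\hat D(\phi)+O(\eta^6)=I_q+O(\eta^6)$. Hence $\|\E\Phi-\delta\|\le C\eta\|\delta\|$.

Also $\E\phi(X,S)=0$ by oddness, and $\E\|\Phi-\phi(X,S)\|^2\le C\eta$ by Lemma \ref{pilot} and \eqref{chi}. By independence,
\[
\E\Big\|\sum_{i\ \mathrm{clean}}\{\Phi_i-\phi(X_i,S_i)\}-m\delta\Big\|\le C\{\sqrt{m\eta}+m(\eta+\eps)\|\delta\|\}.
\]

\emph{Second term.} For an accepted group, summing over all its members, including outliers, gives
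\[
\sum_{i\in G}\pi_i^0\zeta_i=K^{-1}\sum_{i,j\in G}\{\chi(\tilde U_i,\hat S_i)-\chi(\tilde U_j,\hat S_i)\}.
\]
By \eqref{chi}, the norm is at most $CK\eta^{-4}$ times the length of the index range of $G$. These lengths sum to at most $2$. Each outlier term has norm at most $C\eta$, again by \eqref{chi}. The clean sum therefore has norm at most $CK\eta^{-4}+C\eta M$. Moreover $K\eta^{-4}\le\sqrt{m\eta}$, because $1/\eta\le\log n$.

\emph{Third term.} Given $\mathcal G$, the summands are independent and centred. By \eqref{ksmall}, their sum has mean norm at most $C\sqrt{m\eta}$.

\emph{Fourth term.} Let $\mathsf H$ denote Hellinger distance. Lemma \ref{dqm} gives $\mathsf H(P,P^0)\le C\|\delta\|$. Let $P^*$ combine the $P$-marginal of $(\tilde U,Y)$ with the conditional law $\pi^0$ for $X$. The laws $P^*$ and $P^0$ share this conditional law, so $\mathsf H(P^*,P^0)\le\mathsf H(P,P^0)$. For a clean observation it follows that
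\[
\E\|\pi_i-\pi_i^0\|_{TV}^2\le C\,\E\,\mathsf H^2(\pi_i,\pi_i^0)=C\,\mathsf H^2(P,P^*)\le C\|\delta\|^2 .
\]
By \eqref{ksmall} and the Cauchy--Schwarz inequality, the fourth sum has mean norm at most $Cm\sqrt\eta\,\|\delta\|$. Adding the four bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The ball used in Step 4 contains $\theta_0$. Projection therefore cannot increase the error, and every iterate satisfies the hypothesis of Lemma \ref{step}. Each block is independent of the iterate to which it is applied. Let $\delta_\ell$ be the standardized error after block $\ell$. Since $C\sqrt\eta\le e^{-1}$,
\[
\E\|\delta_\ell\|\le e^{-1}\E\|\delta_{\ell+1}\|+C(m_\ell^{-1/2}+\eps).
\]
Iterating $\lceil\log n\rceil$ times gives $\E\|\delta_1\|\le C(\eta^{-1/4}n^{-1/2}+\eps)$. Lemma \ref{step} on the final block, of size $m\sim n$, then yields
\begin{equation}\label{linear}
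\frac{\hat\theta-\theta_0}\sigma=\frac1m\sum_{i\ \mathrm{clean}}\phi(X_i,S_i)+\frac Mm\,b_n+O_P\{\eta^{1/4}(n^{-1/2}+\eps)\}.
\end{equation}
Here $M/m=\eps+o_P(n^{-1/2})$. The clean summands are independent, uniformly bounded and centred, with covariance $\hat V+O(\eta^6)$. The Lindeberg theorem gives \eqref{expansion}. All bounds are uniform on the conditioning event, whose probability tends to one. Lemma \ref{select} supplies the other assertions.
\end{proof}

\section{Proofs for von Mises--Fisher errors}

\begin{proof}[Proof of Corollary \ref{vmf}]
Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function of order $d/2-1$. We use two classical facts (Watson, 1944, Chapter 15): $j_1>d/2-1$, and the uniform average of $e^{\kappa y_1}$ over the sphere is $\prod_k(1+\kappa^2/j_k^2)$. They give
\[
A=\sum_k\frac{2\kappa}{\kappa^2+j_k^2},\qquad \E e^{z\xi}=\prod_k\Big(1+\frac{z^2}{\kappa^2+j_k^2}\Big).
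\]
Hence $\tau^2=A/\kappa$, $\E\xi^4\le3\tau^4$ and $\Var T=dA/d\kappa\le\tau^2$. Also $\sigma^{-2}=\kappa^2\tau^2=\kappa A$, $\Delta=0$ and $S=\xi/\tau$. The identity $1=A^2+\Var T+(d-1)\tau^2$ gives
\begin{equation}\label{Abound}
\kappa/(\kappa+d)\le A\le\min\{1,\kappa/(d-1)\}.
\end{equation}
This verifies (A3)(a) and (A4). If $(d,\kappa)$ converges, then $F_n$ converges to a continuous law. If $\kappa+d\to\infty$, then
\[
\max_k\{\tau^2(\kappa^2+j_k^2)\}^{-1}\le\frac{\kappa+d}{\kappa^2+(d/2-1)^2}\to0,
\]
so $\E e^{zS}\to e^{z^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
By \eqref{Abound} and the hypotheses, $nA^2\to0$, $d\to\infty$ and $\kappa/d\le2A$. Let $d'=\lfloor d/2\rfloor$, and draw independent uniform signs $\iota_1,\dots,\iota_{2d'}$. Define a unit-speed great circle by $\mu_k(u)=\iota_kw_k(u)/\sqrt{d'}$, where $w_k=\cos$ for $k\le d'$ and $w_k=\sin$ for $d'<k\le2d'$. Any remaining coordinate is zero.

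Condition on the predictors and consider the path $\theta_z=\theta_0+zc$. Averaged over the signs, the likelihood is a constant free of $z$ times
\[
\prod_{k\le2d'}\cosh(\lambda B_k),\qquad \lambda=\kappa/\sqrt{d'},\qquad B_k=\sum_iw_k\{\beta(\theta_z)^TX_i\}Y_{ik}.
\]
Its score is $\Psi=\sum_k\lambda\dot B_k\tanh(\lambda B_k)$, where the dot denotes $d/dz$. Changing the sign of one coordinate in all responses leaves $\Psi$ unchanged. Its law given the signs is thus the same for all signs, and has mean zero. We may therefore compute the Fisher information as $\Var\Psi$ with the signs fixed.

By the Bakry--\'Emery criterion, a law proportional to $e^{-V}$ with $\operatorname{Ric}+\operatorname{Hess}V\ge\rho>0$ satisfies $\Var h\le\rho^{-1}\E\|\nabla h\|^2$, and so do products of such laws (Bakry et al., 2014, Chapter 4). For the vMF law we may take $\rho=d-2-\kappa\ge d/2$. Now
\[
|\partial\Psi/\partial Y_{ik}|\le C\lambda^2(|B_k|+|\dot B_k|),\qquad
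\E\sum_k(B_k^2+\dot B_k^2)\le C(n+n^2A^2)\le Cn .
\]
The second bound uses independence, $\|Y_i\|=1$ and $\|\E Y_i\|=A$. Consequently
\[
\Var\Psi\le Cn^2\lambda^4/d\le Cn^2\kappa A^3=C(n/\sigma^2)\,nA^2 .
\]
Integrating the square root of this information over $0\le z\le\sigma/\sqrt n$ bounds the Hellinger distance between the two mixtures by $C(nA^2)^{1/2}\to0$. The bound is uniform in the predictors. The two error probabilities of any test between the mixtures thus sum to at least $1-o(1)$. Apply this to the test that selects the parameter nearer to $\check\theta$.
\end{proof}

\section{Proofs for Sections 4 and 5}

\begin{proof}[Proof of Theorem \ref{frontier}]
Let $G_n(h)=n^{-1/2}\sum_i\{h(X_i,S_i)-Ph\}$. Under $P$, the log-likelihood ratio for $P^h$ is $G_n(h)-\mathsf Ph^2/2+o_P(1)$. By Lemma \ref{dqm} and the uniform integrability of $S^2$, the same expansion holds for the index $\theta_0+\sigma c/\sqrt n$, with $h_c=Sv(U)c^T\dot X$.

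The first assertion follows the usual convolution argument. Along a subsequence, $W_n$ converges jointly with $G_n(h)$ for a countable dense set of bounded Lipschitz centred $h$. Approximation in $L^2$ extends this to all the scores above. Denote the limit by $(W,G)$, where $G$ is the isonormal process on the centred subspace of $L^2(\mathsf P)$. By the Riesz representation theorem there is a centred $\phi$ with $\E\{WG(h)\}=\mathsf P(\phi h)$. Since $G(\phi)$ is an orthogonal projection of $W$, we have $\mathsf P\phi\phi^T\preceq V$.

By Le Cam's third lemma, the limiting mean under the score $zh$ is
\[
\E\big[W\exp\{zG(h)-z^2\mathsf Ph^2/2\}\big]=z\,\mathsf P(\phi h)+o(z),\qquad z\to0 .
\]
Condition (ii) therefore gives both identities in \eqref{adm}. If $h\ge-1$ and $z>0$, then $P^{zh}$ is a contamination of $P$ with $\sqrt n\,\eps_n=z(1+Ph)\to z$. Condition (iii) gives $\mathsf P(\phi h)\in\cE(\Sigma)$. Take $h=k/\mathsf Pk-1$ for bounded Lipschitz $k\ge0$ with $\mathsf Pk>0$. Every such weighted average of $\phi$ lies in the closed convex set $\cE(\Sigma)$, so $\phi$ does almost surely.

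Finally, replace $\phi$ by $\{\phi(x,s)-\phi(x,-s)\}/2$. This preserves \eqref{adm} and the range condition, and does not increase the covariance. The first assertion follows.

For the converse take $\Lambda(V',\Sigma')=\|V'-V\|+\|\Sigma'-\Sigma\|$. Theorem \ref{main} gives $(\hat V,\hat\Sigma)\to(V,\Sigma)$ in probability, and hence (i) and (iii). For (ii), use \eqref{linear} with $\eps=0$. The blocks other than the last contribute $o_P(1)$ to $G_n(h)$. If $h$ depends only on $(U,S)$, then $P(\hat\phi h)=O(\eta)$, by \eqref{chi} with $\tilde\theta=\theta_0$. Also $P(\hat\phi h_c)\to c$ in probability, because $\hat D(\hat\phi)=I_q$. The joint central limit theorem and the third lemma give (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{sges}]
(i) The vector $(U,\dot X)$ is an invertible linear image of $X$, so it has a density and $\cI$ is positive definite. By \eqref{adm}, $\E[\phi\,Sv(U)(\dot X-\E[\dot X\mid U])^T]=I_q$. The Cauchy--Schwarz inequality gives $V\succeq\cI^{-1}$. The SGES bound follows from $\E(\phi^TV^{-1}\phi)=q$.

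To attain it we use successive conditional medians, as in Rosenblatt's (1952) transformation. Let
\[
\varsigma_j=\sgn\{\dot X_j-\operatorname{med}(\dot X_j\mid U,\dot X_1,\dots,\dot X_{j-1})\},\qquad 1\le j\le q .
\]
Each $\varsigma_j$ is a uniform sign given $U,\dot X_1,\dots,\dot X_{j-1}$. Hence $\E[\varsigma\mid U]=0$, $\E\varsigma\varsigma^T=I_q$ and $\|\varsigma\|^2=q$ almost surely. The matrix $D=\E\{v(U)\varsigma\dot X^T\}$ is triangular with positive diagonal. Thus $\phi=D^{-1}\varsigma\,\sgn(S)/\E|S|$ is admissible. Since $F(\{0\})=0$, it satisfies $\phi^TV^{-1}\phi=q$ almost surely.

(ii) Let $\psi$ be the loss. The population link of HSWY is a unique minimizer, so by rotational symmetry it equals $c\mu(u)$ for a constant $c$. As $\|y-c\mu\|$ depends only on $y^T\mu$, there is a function $\varrho$ with
\[
\psi'\{Y-c\mu(U)\}^Tc\mu'(U)=v(U)\varrho(T)\xi .
\]
Differentiate $\int\psi'\{y-c\mu(u)\}p_u(y)\,dy=0$ in $u$ and take the inner product with $c\mu'(u)$. The matrices in their Theorem 3.1 are then
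\[
W_0=\sigma^{-1}\E\{\varrho(T)\xi S\}\,\cI,\qquad M_0=\E\{\varrho(T)^2\xi^2\}\,\cI .
\]
The asymptotic covariance $W_0^{-1}M_0W_0^{-1}$ is at least $\sigma^2\cI^{-1}$, by the Cauchy--Schwarz inequality. For least squares $\varrho$ is constant, and the covariance is $(1+\Delta)\sigma^2\cI^{-1}$. This proves the efficiency bound.

By their Theorem 4.1, the influence function is $v(U)\varrho(T)\xi\,W_0^{-1}(\dot X-\E[\dot X\mid U])$. Its squared SGES is at least $\gamma_X^2\sup\{\varrho(T)\xi\}^2/\E\{\varrho(T)\xi\}^2$. Given $T$, the maximum of $\xi^2$ is $1-T^2$ and its mean is $(1-T^2)/(d-1)$. The ratio is therefore at least $d-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tuning}]
Let $V_0$ be the covariance of the sign function just constructed. Then $(V_0,qV_0)\in\cP$, so $\inf_\cP\Lambda_w\le\tr V_0+wq$. Theorem \ref{main} gives the first bound with $C_0=\tr V_0$. Using \eqref{huber} instead gives, for every $c>0$,
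\[
\inf_\cP\Lambda_w\le\frac{\E[S]_c^2}{\{\E(S[S]_c)\}^2}\tr\cI^{-1}+\frac{wc^2\gamma_X^2}{\E[S]_c^2}.
\]
Taking $c=w^{-1/4}$ gives the second bound.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Bhattacharjee, S. and M\"uller, H.-G. (2023). Single index Fr\'echet regression. \emph{Ann. Statist.} \textbf{51}, 1770--1798.
\item Das, S., Chatterjee, S. and Batra, J. (2026). Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.
\item Delecroix, M., H\"ardle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. \emph{J. Multivariate Anal.} \textbf{86}, 213--226.
\item Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.
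\item Hong, H., Scealy, J. L., Wood, A. T. A. and Yang, Y. (2025). A robust extrinsic single-index model for spherical data. arXiv:2503.24003.
\item Ko, D. and Guttorp, P. (1988). Robustness of estimators for directional data. \emph{Ann. Statist.} \textbf{16}, 609--618.
\item Krasker, W. S. and Welsch, R. E. (1982). Efficient bounded-influence regression estimation. \emph{J. Amer. Statist. Assoc.} \textbf{77}, 595--604.
\item Kurnaz, F. S. (2026). Guarded readmission weighting for robust single-index Fr\'echet regression. arXiv:2611.34349.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} \textbf{49}, 393--410.
\item Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.} \textbf{107}, 168--179.
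\item Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. \emph{Ann. Statist.} \textbf{41}, 250--268.
\item Paindaveine, D. and Verdebout, T. (2020). Inference for spherical location under high concentration. \emph{Ann. Statist.} \textbf{48}, 2982--2998.
\item Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} \textbf{23}, 470--472.
\item Shen, L. Z. (1995). On optimal B-robust influence functions in semiparametric models. \emph{Ann. Statist.} \textbf{23}, 968--989.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\item Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
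\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econom. Lett.} \textbf{57}, 135--143.
\end{list}

\end{document}
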